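# Tight Dimension Bounds for Graph-Based RAG with Query-Aware Flow Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor retrieval with one vector per document needs embedding dimension about $2k$ to return every set of $k$ documents. Query-aware flow diffusion (QAFD) passes the query through a weighted graph, so that bound does not apply to it. We determine how much it can gain. Fix $k$, let the number $n$ of documents grow, and allow any graph of size $n^{1+o(1)}$ with any embeddings. Use the Product edge weights with the RBF kernel, for which the recovery guarantee of QAFD is stated. If the source mass and the number of pushes are $n^{o(1)}$, the least dimension that recovers every $k$-set is **exactly $k$**. Keywords and subqueries do not lower it once their dimensions are added up. If the mass may be $O(n^{1-\epsilon})$ and the diffusion is solved exactly, the least dimension lies between $\epsilon k/4$ and $2\epsilon k+2$. At mass $O(n)$ the barrier disappears: a bounded-degree graph with $O(n)$ nodes and **one-dimensional** embeddings retrieves each of the $2^n$ document sets exactly. The lower bounds assume nothing about margin, precision or bandwidth. The constructions use auxiliary nodes, unit capacities and noiseless, high-precision embeddings.

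## 1 Introduction

A retrieval-augmented generation (RAG) system builds its index once and then serves many queries. One measure of its power is the family of document sets that the index can return as the query varies. For vector search, this family is limited by the embedding dimension (Weller et al., 2026; Bangachev et al., 2026). With inner-product scores, for example, returning every set of at most $k$ documents from a large corpus takes exactly $2k$ dimensions (Wang et al., 2026).

Graph-based RAG offers a possible way around this limit. QAFD-RAG (Zhou et al., 2026) lets the query set every edge weight, spreads mass from a few seeds, and returns the nodes that overflow. Its output depends on the query through an optimization problem over the graph. Zhou et al. show that it recovers a relevant subgraph completely, with limited leakage, when the embeddings of that subgraph form a well-separated cluster around the query.

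However, that guarantee concerns one relevant set at a time, namely the nodes whose mean embedding equals the query's. Once the node means are fixed, the sets it covers are pairwise disjoint. Multi-hop questions combine documents in many overlapping ways, so we ask:

> **Q:** *For how many relevant sets can complete recovery hold on one index, if the graph, the embeddings and the query encoder are all chosen as well as possible?*

The answer depends on how local the diffusion is (Table 1). Our contributions are:

**C1. A Dimension Barrier on Every Graph.** On a graph of size $N$, with source mass $M$ and query dimension $D$, every output lies inside one of $(NM)^{O(D)}$ fixed shortlists of at most $2M$ nodes (Theorem 3). This holds for all three weight rules of QAFD-RAG, with the RBF kernel or with positive dot-product or cosine similarities.

**C2. The Exact Dimension of Local Diffusion.** Take fixed $k$, Product-RBF weights, and $n^{o(1)}$ mass and pushes. For each fixed integer $a\ge1$, graphs of size $n^{a+o(1)}$ need dimension exactly $\lceil k/a\rceil$ to recover all $k$-sets (Corollary 7). With one dimension fewer, only an $n^{-1+o(1)}$ fraction of these sets can be recovered.

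**C3. Collapse of the Barrier without Locality.** With Product-RBF weights, unit capacities, and linear size and mass, one dimension suffices to retrieve every document set exactly. At mass $O(n^{1-\epsilon})$, for fixed $k$ and $\epsilon$, the same construction gives dimension $O(1+\epsilon k)$, which matches C1 up to a constant factor (Theorem 6).

| Retriever | Resources | Least dimension |
|---|---|---|
| Euclidean top-$k$ search (Appendix A1.1) | one vector per document | between $2k-1$ and $2k$ |
| QAFD, push algorithm | mass and pushes $n^{o(1)}$ | **exactly $k$** |
| QAFD, exact optimum | mass $O(n^{1-\epsilon})$ | $\Theta(1+\epsilon k)$ |
| QAFD, exact optimum | mass $O(n)$ | **1** |

*Table 1: Dimension needed to retrieve every $k$-set of $n$ documents exactly, for fixed $k,\epsilon$ and large $n$. The QAFD rows use Product-RBF weights and the best index of size $n^{1+o(1)}$.*

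**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The Euclidean norm is $\|\cdot\|$, and inequalities between vectors hold entrywise. Logarithms are natural, and $C$ is an absolute constant.

## 2 Methodology

### 2.1 Framework Overview

An *index* is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with embeddings $\mathbf e_v\in\mathbb R^d$ and capacities $T_v\ge1$. Its *size* is $N=|\mathcal V|+|\mathcal E|$. Of its nodes, $n$ are *documents* and the rest are auxiliary. Unit capacities and degree capacities are both allowed.

A *query* is a list $\mathbf q=(\mathbf q_1,\dots,\mathbf q_J)$ of vectors in $\mathbb R^d$, representing the question, its keywords and its subqueries. Its *dimension* is $D=Jd$. We place no restriction on how these vectors are produced.

Retrieval consists of a fixed list of diffusion *runs*, one per subquery. Each run takes its edge weights from one specified vector $\mathbf q_j$. Its seeds are a specified number of nodes with the largest score $\max_i H_{\rm sim}(\mathbf q_i,\mathbf e_v)$, where $i$ ranges over a specified set of keywords. Ties are broken by a fixed order. Every seed of the run receives the same specified mass, which is at least $1$.

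Throughout, $M\ge\max(2,J)$ is an integer that bounds the total source mass of all runs.

### 2.2 Query-Aware Flow Diffusion

Write $H_{uv}=H_{\rm sim}(\mathbf e_u,\mathbf e_v)$ and $H_u=H_{\rm sim}(\mathbf e_u,\mathbf q_j)$. The three weight rules of Zhou et al. are

$$
w^{\rm Mean}_{uv}=\tfrac13(H_{uv}+H_u+H_v),\qquad
w^{\rm Product}_{uv}=H_{uv}H_uH_v,\qquad
w^{\rm Hybrid}_{uv}=H_{uv}\big(c_0+c_1(H_u+H_v)\big),
$$

where $c_0,c_1\ge0$ are not both zero. The similarity is the RBF kernel $\exp(-\gamma\|\mathbf e-\mathbf e'\|^2)$, the dot product, or the cosine. In the last two cases we admit only indexes and queries for which these similarities are positive. The cosine is the dot product of normalized vectors, so it needs no separate treatment.

Let $\boldsymbol\Delta$ be the source vector of a run, with $\|\boldsymbol\Delta\|_1<\sum_vT_v$, and let $\mathbf L$ be the weighted Laplacian. The run solves

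$$
\mathbf x^*=\arg\min_{\mathbf x\ge0}\ \tfrac12\mathbf x^\top\mathbf L\mathbf x+\mathbf x^\top(\mathbf T-\boldsymbol\Delta).
$$

By the optimality conditions, the *mass vector* $\mathbf m=\boldsymbol\Delta-\mathbf L\mathbf x^*$ satisfies

$$
\mathbf 0\le\mathbf m\le\mathbf T,\qquad \|\mathbf m\|_1=\|\boldsymbol\Delta\|_1,\qquad m_v=T_v\ \text{ whenever }x_v^*>0. \tag{1}
$$

In particular, $|\operatorname{supp}(\mathbf x^*)|\le M$.

Let $w_u=\sum_vw_{uv}$ and $P_{uv}=w_{uv}/w_u$. The *push algorithm* starts from $\mathbf x=\mathbf 0$ and $\mathbf m=\boldsymbol\Delta$. A push at a node $u$ with $m_u>T_u$ raises $x_u$ by $(m_u-T_u)/w_u$ and sends a fraction $P_{uv}$ of the excess to each neighbor $v$.

**Definition 1 (Covering and Exact Retrieval).** Let $S(\mathbf q)$ be the union of $\operatorname{supp}(\mathbf x^*)$ over all runs. A document set $R$ is

- *covered* if $R\subseteq S(\mathbf q)$ for some query;
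- *retrieved exactly* if, for some query, the documents in $S(\mathbf q)$ are precisely those of $R$;
- *covered within $\tau$ pushes* if, for some query and some sequence of at most $\tau$ pushes per run, every $v\in R$ has $x_v>0$ in some run.

Covering is the complete-recovery requirement of Zhou et al. Our lower bounds apply to covering, and our constructions achieve exact retrieval.

## 3 Dimension Lower Bounds

Edge weights can span arbitrarily many orders of magnitude. The first lemma shows that the mass vector is sensitive only to their proportions within cuts.

**Lemma 2 (Cut Stability).** *Let $w,w'$ be positive edge weights, and let $\mathbf m,\mathbf m'$ be their mass vectors for the same $\mathbf T$ and $\boldsymbol\Delta$, where $\|\boldsymbol\Delta\|_1\le M$. For $\emptyset\ne U\subsetneq\mathcal V$, let $\pi^U$ and $\pi'^U$ be the probability vectors on the edges leaving $U$ that are proportional to $w$ and $w'$. Then*

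$$
\|\mathbf m-\mathbf m'\|_\infty\le2M^2\max_U\|\pi^U-\pi'^U\|_1 .
$$

This bound contains no condition number. It therefore lets us divide the whole unbounded query space into a bounded number of cells, on each of which the mass vector is almost constant.

**Theorem 3 (Shortlists).** *For every index, weight rule and similarity of Section 2, there is a family of at most*

$$
\Lambda=\big(CN^2M^2\log(NM)\big)^D
$$

*node sets, each of total capacity at most $2M$, such that every $S(\mathbf q)$ is contained in one of them.*

**Corollary 4.** *Let $R$ be a uniformly random set of $k$ documents, and let $\ell\in[k]$. The probability that some query retrieves at least $\ell$ members of $R$ is at most $\Lambda\binom k\ell(2M/n)^\ell$. In particular, covering every $k$-set requires*

$$
D\ \ge\ \frac{k\log\big(n/(2M)\big)}{\log\big(CN^2M^2\log(NM)\big)} .
$$

Theorem 3 limits any strengthening of the recovery theorem of Zhou et al. With unit capacities, that theorem injects mass $(1+\beta)r$ to recover $r$ nodes. For fixed $\beta$, a single index can meet its conclusion for at most $N^{O(D)}2^{O(r)}$ relevant sets, however large the signal-to-noise ratio is.

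The next theorem lowers the exponent of $N$ from $2D$ to $D$, which is optimal.

**Theorem 5 (Sharp Exponent).** *Use the Product rule with the RBF kernel, or any of the three rules with the dot product or the cosine. For every index and all integers $k,\tau\ge1$:*

*(i) At most $(3kN\tau)^D(6M^4\tau)^k$ sets of $k$ documents are covered within $\tau$ pushes.*

*(ii) At most $(3kNM)^D(eM^2)^{k(M+1)}$ sets of $k$ documents are covered.*

The proof replaces the diffusion by random walks and fixes their randomness before the query is chosen. Each step of a walk then selects the largest of several affine functions of the query. Such selections have far fewer joint outcomes than the set of all pairwise comparisons.

## 4 Matching Constructions

All constructions use one query vector, Product-RBF weights with a single large bandwidth $\gamma$, and unit capacities. The only seed is the node nearest to the query, and its mass does not depend on the query.

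**Theorem 6 (Constructions).**

*(i) For all integers $a\ge1$ and $n\ge k\ge1$, there is an index of size $O(kn^a)$ in dimension $\lceil k/a\rceil$ that retrieves every $k$-set exactly with mass $2+7k/2$. The retrieved subgraph is a tree on $3k+2$ nodes, and $3k+2$ pushes find it.*

*(ii) For every $n$, there is an index of size $O(n)$ and maximum degree at most $9$, in dimension $1$, that retrieves each of the $2^n$ document sets exactly with mass $O(n)$.*

*(iii) For fixed $k\ge1$ and $\epsilon\in(0,1)$ and all large $n$, there is an index of size $O(n)$ in dimension $\lceil k/\lfloor1/\epsilon\rfloor\rceil+1$ that retrieves every $k$-set exactly with mass $O(n^{1-\epsilon})$.*

Part (ii) explains the form of Theorem 3. In fixed dimension the number of shortlists is polynomial, yet the number of distinct outputs can be exponential.

**Corollary 7 (Optimal Dimension).** *Fix integers $k,a\ge1$ and $\epsilon\in(0,1)$, use Product-RBF weights, and let $n\to\infty$.*

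*(i) Suppose $N\le n^{a+o(1)}$ and $D<\lceil k/a\rceil$. If $M,\tau\le n^{o(1)}$, at most an $n^{-1+o(1)}$ fraction of the $k$-sets is covered within $\tau$ pushes. If $M\log M=o(\log n)$, the same bound holds for the exact optimum. Dimension $\lceil k/a\rceil$ suffices to retrieve all $k$-sets exactly, with $N=O(n^a)$ and constant $M,\tau$.*

*(ii) Suppose $N\le n^{1+o(1)}$ and $M=O(n^{1-\epsilon})$. Covering all $k$-sets requires $D\ge\epsilon k/4$, and some such index with $D\le2\epsilon k+2$ retrieves all of them exactly.*

To prove Theorem 6, we make an undirected diffusion imitate a directed system in which mass only moves forward.

**Definition 8 (Cascade).** A *cascade* is a finite layered directed graph in which every arc goes from one layer to the next. Layer $0$ consists of the seed, layer $1$ consists of one node, and every node is reachable from the seed.

The seed receives the source mass. A node $v$ that receives $r_v$ passes its *overflow* $o_v=(r_v-1)_+$ to its children. The shares depend on a *control* $(\boldsymbol\theta,t)\in[0,1]^{d_0}\times(0,1)$ and on the type of the node:

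| Type | Division of the overflow |
|---|---|
| sink | has no children |
| relay | everything to its only child |
| splitter | equal shares |
| divider | fixed positive shares |
| valve | shares $t$ and $1-t$ to its two children |
| selector on coordinate $i$ | everything to the child whose label in $[0,1]$ is nearest to $\theta_i$ |

Dividers, valves and selectors are *special*. If a node has a special parent, all its other parents must be relays. A control is *valid* if every selector has a unique nearest label and every sink receives less than $1$.

**Lemma 9 (Realization).** *Fix a cascade and finitely many valid controls. Let $d=d_0+1$; if $d_0\ge1$ and there are no dividers or valves, one may take $d=d_0$. The underlying undirected graph has embeddings in $\mathbb R^d$ and a bandwidth $\gamma$ such that, for each control, some query has these properties:*

*(i) The seed is its unique nearest node.*

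*(ii) The support of $\mathbf x^*$ contains every node with $r_v>1$ and no node with $r_v<1$.*

*(iii) One sweep of pushes in layer order gives $x_v>0$ at every node with $r_v>1$.*

## 5 Conclusion, Limitations, and Future Work

For fixed $k$ and Product-RBF weights, local query-aware diffusion on a near-linear index lowers the dimension needed for all $k$-sets from about $2k$ to $k$, and no further. Larger savings require more mass, more pushes or a larger graph. At linear mass, one dimension is enough.

The constructions describe what an index can express. They choose the graph freely, and we make no claim that they tolerate noise or that an encoder could learn them. In Theorem 6(ii), the single query coordinate necessarily carries $n$ bits. The lower bounds are informative when the relevant sets are large compared with $D$, and a particular workload may need far fewer than all $k$-sets.

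One factor of two remains open. For the exact optimum with $N\le n^{1+o(1)}$ and general $M\le n^{o(1)}$, we prove only that the least dimension lies between $k/2$ and $k$. We also give no matching constructions for the Mean and Hybrid rules.

# Appendix

## A1 Extended Related Work

### A1.1 Limits of Embedding-Based Retrieval

Weller et al. (2026) relate the embedding dimension to the top-$k$ sets that vector search can return, and Bangachev et al. (2026) study the role of the margin. Wang et al. (2026) obtain the exact value $2k$ for inner products and the upper bound $2k$ for Euclidean distance.

The Radon argument behind their lower bound also gives the Euclidean bound $2k-1$ in Table 1. If $d\le2k-2$, lift the documents to a paraboloid in $\mathbb R^{2k-1}$ and take a Radon partition of $2k+1$ of them. For $n\ge3k+1$, some $k$-set contains the smaller part and avoids the larger one. No ball separates this set from the other documents.

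Jayaram (2026) and Agarwal et al. (2026) separate multi-vector from single-vector scoring. Shirzad et al. (2026) prove lower bounds for graph-independent scoring of knowledge-graph nodes and show that query-conditioned message passing avoids them.

### A1.2 Graph Diffusion and Proof Techniques

Flow diffusion is due to Fountoulakis et al. (2020), and Yang and Fountoulakis (2023) analyze its attribute-weighted form. The push dynamics are those of the divisible sandpile (Levine and Peres, 2009). Stability under small *relative* changes of every weight is known; see O'Cinneide (1993) for Markov chains and Guha (2026) for hitting probabilities. Lemma 2 also allows a large weight ratio to become arbitrarily larger, which our covering argument needs.

Theorem 3 uses Warren's (1968) bound on sign patterns. Theorem 5 uses the classical Gumbel-max identity, sampling in the style of Clarkson and Shor (1989), and the idea of fixing a simulator's randomness in advance (Ng and Jordan, 2000). Lemma 10 below is a weak form of results of Weibel (2012) and Montúfar et al. (2022).

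Theorem 6(i) uses independent coordinates as product quantization does (Jégou et al., 2011). Part (ii) uses the tent map, as in Telgarsky (2015), and its relation to the parabola, as in Yarotsky (2017). The added difficulty is that a cascade cannot subtract one signal from another. Exponentially long solution paths are known for other parametric quadratic programs (Gärtner et al., 2012; Mairal and Yu, 2012).

### A1.3 Positioning within Graph-Based RAG

The lower bounds in Appendix A1.1 concern retrievers that score each document from its own representation and the query. They do not apply when the query also controls a computation on the graph. To our knowledge, ours are the first dimension bounds for query-aware diffusion.

## A2 Proof of Main Results

We use two standard comparison facts.

**(F1)** *Every push iterate satisfies $\mathbf x\le\mathbf x^*$.* A push sets $x_v=(\Delta_v-T_v+\sum_uw_{uv}x_u)/w_v$. By induction and (1), this is at most $x_v^*$.

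**(F2)** *If $\bar{\mathbf x}\ge\mathbf 0$ and $\boldsymbol\Delta-\mathbf L\bar{\mathbf x}\le\mathbf T$, then $\mathbf x^*\le\bar{\mathbf x}$.* Otherwise $\mathbf x^*-\bar{\mathbf x}$ has a positive maximum. At any maximizer $u$, (1) gives $(\mathbf L(\mathbf x^*-\bar{\mathbf x}))_u\le0$, so all neighbors of $u$ are maximizers too. Then $\mathbf x^*$ has full support, which contradicts $\|\boldsymbol\Delta\|_1<\sum_vT_v$.

### A2.1 Proof of Lemma 2

Let $\xi=\max_U\|\pi^U-\pi'^U\|_1$, and let $\mathbf x,\mathbf x'$ be the two optima. Fix a node $v$. By symmetry it suffices to show $m_v-m'_v\le2M^2\xi$. If $x'_v>0$, then $m'_v=T_v\ge m_v$, so assume $x'_v=0$.

Put $A=\operatorname{supp}(\mathbf x)\setminus\{v\}$. Let $\mathbf g$ equal $1$ at $v$, vanish outside $A\cup\{v\}$, and satisfy $\mathbf L\mathbf g=0$ on $A$. Define $\mathbf g'$ in the same way, with the same set $A$ and the Laplacian $\mathbf L'$. Both vectors have entries in $[0,1]$ by the maximum principle.

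*Step 1: $\|\mathbf g-\mathbf g'\|_\infty\le M\xi$.* The difference $\boldsymbol\phi=\mathbf g-\mathbf g'$ vanishes outside $A$. Suppose its maximum $\delta$ is positive. It takes at most $|A|+1$ distinct values in $[0,\delta]$, including both endpoints, so two consecutive values differ by at least $\delta/|A|$. Let $U\subseteq A$ be the set of nodes above this gap.

Summing $\mathbf L\mathbf g=0$ over $U$ gives $\sum\pi^U_{uz}(g_u-g_z)=0$, where the sum runs over edges with $u\in U$ and $z\notin U$. The same identity holds for $\pi'^U$ and $\mathbf g'$. Hence

$$
\frac{\delta}{|A|}\le\sum\pi^U_{uz}(\phi_u-\phi_z)=\sum(\pi'^U_{uz}-\pi^U_{uz})(g'_u-g'_z)\le\xi .
$$

Since $|A|\le M$, we get $\delta\le M\xi$. Exchanging $\mathbf g$ and $\mathbf g'$ bounds the minimum of $\boldsymbol\phi$.

*Step 2: comparing the masses.* Both $\mathbf L\mathbf g$ and $\mathbf L'\mathbf g'$ are zero on $A$, nonnegative at $v$, and nonpositive elsewhere. Therefore

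$$
\langle\mathbf g,\boldsymbol\Delta-\mathbf m\rangle=\langle\mathbf L\mathbf g,\mathbf x\rangle\ge0,
\qquad
\langle\mathbf g',\boldsymbol\Delta-\mathbf m'\rangle=\langle\mathbf L'\mathbf g',\mathbf x'\rangle\le0 .
$$

On $A$ we have $m_u=T_u\ge m'_u$. It follows that

$$
m_v-m'_v\le\langle\mathbf g',\mathbf m-\mathbf m'\rangle\le\langle\mathbf g',\mathbf m-\boldsymbol\Delta\rangle\le\langle\mathbf g'-\mathbf g,\mathbf m-\boldsymbol\Delta\rangle\le M\xi\cdot2M.\qquad\square
$$

### A2.2 Proof of Theorem 3 and Corollary 4

We use Warren's theorem in the following form (Goldberg and Jerrum, 1995): $Q\ge D$ real polynomials of degree at most $2$ in $D$ variables realize at most $(16eQ/D)^D$ sign vectors in $\{-,0,+\}^Q$.

*Cells.* Each weight rule writes $w_{uv}$ as a sum of at most three positive terms, which we call *atoms*. For each $\mathbf q_j$ there are at most $3N$ atoms. With the dot product, each atom is a polynomial of degree at most $2$ in $\mathbf q_j$. With the RBF kernel, its logarithm is such a polynomial. In both cases, comparing a ratio of two atoms with a positive constant amounts to finding the sign of a polynomial of degree at most $2$.

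Set $\delta=1/(16M^2)$ and

$$
i_0=\Big\lceil\frac{\log(3N/\delta)}{\log(1+\delta)}\Big\rceil=O\big(M^2\log(NM)\big).
$$

For each $j$, compare every ratio of two atoms with each of the numbers $(1+\delta)^{-i}$, $0\le i\le i_0$. Also compare every two similarities $H_{\rm sim}(\mathbf q_j,\mathbf e_u)$ and $H_{\rm sim}(\mathbf q_{j'},\mathbf e_v)$. This uses at most $9JN^2(i_0+1)+J^2N^2$ polynomials of degree at most $2$. Pad the list if it has fewer than $D$ members.

A *cell* is the set of all admissible queries with a given sign vector. Since $J\le\min(D,M)$, there are at most $\Lambda$ cells.

*Stability within a cell.* Two queries $\mathbf q,\mathbf q'$ in one cell have the same seeds in every run. Fix a run and a cut. An atom on this cut that is largest at $\mathbf q$ is also largest at $\mathbf q'$. Divide all atoms on the cut by it, obtaining vectors $\mathbf z$ and $\mathbf z'$ with entries in $(0,1]$.

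Corresponding entries either both lie below or at $\delta/(3N)$, or are within a factor $1+\delta$ of each other. Since $\|\mathbf z\|_1\ge1$,

$$
\|\mathbf z-\mathbf z'\|_1\le\delta\|\mathbf z\|_1+\delta\le2\delta\|\mathbf z\|_1 .
$$

After normalization to probability vectors, the distance is at most $2\|\mathbf z-\mathbf z'\|_1/\|\mathbf z\|_1\le4\delta$. Adding up the atoms of each edge does not increase it. Lemma 2 now gives

$$
\|\mathbf m(\mathbf q)-\mathbf m(\mathbf q')\|_\infty\le8M^2\delta=\tfrac12 .
$$

*Shortlists.* Choose one query $\mathbf q^\circ$ in each cell. Its shortlist consists of the nodes with $m_v(\mathbf q^\circ)\ge T_v/2$ in some run, so its total capacity is at most $2M$. Let $\mathbf q$ lie in the same cell and let $v\in S(\mathbf q)$. Then $m_v(\mathbf q)=T_v$ in some run, and so $m_v(\mathbf q^\circ)\ge T_v-\frac12\ge T_v/2$. This proves Theorem 3.

A shortlist has at most $2M$ nodes. If $R$ is listed in random order, any $\ell$ specified positions all fall in a given shortlist with probability at most $(2M/n)^\ell$. A union bound over shortlists and positions gives the first claim of Corollary 4. The second follows with $\ell=k$. $\square$

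### A2.3 Proof of Theorem 5

We include a proof of the counting lemma for completeness.

**Lemma 10.** *Partition $W$ affine functions on $\mathbb R^D$ into groups. At each point, select the largest function in every group, breaking ties by a fixed order. At most $(W+1)^D$ different selections occur.*

*Proof.* Choose a witness point for each selection. Add tiny constants to the functions, decreasing along the tie-breaking order, so that every witness keeps its winners and has no ties for a maximum. Add $D$ bounds $z_i\ge b_i$ that all witnesses satisfy strictly. These properties survive small perturbations, so we may take all constant terms and all $b_i$ to be generic. Fix a generic vector $\mathbf c$ with positive entries.

For a selection $\omega$, consider the polyhedron defined by the bounds and by the constraints $\omega(f)-f\ge0$. Here $f$ ranges over the losers, and $\omega(f)$ is the winner of the group of $f$. Let $\mathbf z_\omega$ be a vertex minimizing $\langle\mathbf c,\mathbf z\rangle$.

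Each constraint has its own generic constant, so exactly $D$ constraints are tight at $\mathbf z_\omega$. Their gradients form a basis in which $\mathbf c$ has positive coefficients. Let $F_\omega$ be the set of losers and bounds that give these constraints.

Suppose $F_\omega=F_{\omega'}$. Each loser in this set is maximal in its group at $\mathbf z_{\omega'}$. So each of the $D$ tight constraint functions of $\omega$ is at most $0$ at $\mathbf z_{\omega'}$. Thus $\langle\mathbf c,\mathbf z_{\omega'}\rangle\le\langle\mathbf c,\mathbf z_\omega\rangle$, with equality only if the points coincide. By symmetry, they do coincide. At this point, the winner of each group is its only maximizer outside $F_\omega$, so $\omega=\omega'$.

The number of selections is therefore at most $\binom{W+D}D\le(W+1)^D$. $\square$

Under the hypothesis of the theorem, the weights at a node $u$ have the form

$$
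w_{uv}=h_u(\mathbf q)\,f_{uv}(\mathbf q)\quad\text{or}\quad w_{uv}=h_u(\mathbf q)\,e^{f_{uv}(\mathbf q)}, \tag{2}
$$

with $h_u>0$ and $f_{uv}$ affine. The first form covers the dot product, with $h_u=H_u$ for Product and $h_u=1$ otherwise. The second covers Product-RBF, with $h_u=\exp(-2\gamma\|\mathbf q_j\|^2)$. Likewise, finding the node most similar to one keyword is a selection among affine functions.

**Part (i).** *From pushes to walks.* Fix a sequence of at most $\tau$ pushes. Place a particle at a uniformly random seed. When its current node $u$ is pushed, let it take one step of the walk $\mathbf P$ with probability $(m_u-T_u)/m_u$. By induction, its law is always $\mathbf m/\|\boldsymbol\Delta\|_1$.

A node that has been pushed keeps $m_v\ge T_v\ge1$. Hence, if $x_v>0$, the walk from some seed visits $v$ within $\tau$ steps with probability at least $1/M$.

*Fixing the randomness.* A *walker* makes the following independent random choices before seeing the query:

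1. It picks $(j,j')$ uniformly from $[J]^2$.
2. It retains each node with probability $1/M$.
3. It draws a standard exponential variable $E_{iuv}$ for every time $i\in[\tau]$ and every ordered adjacent pair $(u,v)$.

Given $\mathbf q$, it starts at the retained node most similar to $\mathbf q_{j'}$, with ties broken as for the seeds. If no node is retained, its trajectory is empty. At time $i$ it moves from $u$ to the neighbor $v$ that maximizes $w_{uv}(\mathbf q_j)/E_{iuv}$. For every fixed query, these steps follow the walk $\mathbf P$ defined by $\mathbf q_j$.

Consider a seed $s$ of some run, and let $j'$ be the keyword that attains its score. Every node ranked above $s$ for this keyword is also ranked above it as a seed, so there are at most $M-1$ such nodes. The walker therefore uses the weights of this run and starts at $s$ with probability at least

$$
\frac1{J^2}\cdot\frac1M\Big(1-\frac1M\Big)^{M-1}\ge\frac1{eM^3}. \tag{3}
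$$

*Double counting.* Take $k$ independent walkers. For each set $\{v_1,\dots,v_k\}$ covered within $\tau$ pushes, fix an ordering and a witnessing query. Call the set *hit* if, at that query, walker $i$ visits $v_i$ for every $i$. Each set is hit with probability at least $(eM^4)^{-k}$.

Now fix all the random choices. By (2), the starting nodes and all possible moves are selections among at most $k(|\mathcal V|+2|\mathcal E|\tau)\le2kN\tau$ affine functions of $\mathbf q$. By Lemma 10, at most $(3kN\tau)^D$ tuples of trajectories occur as $\mathbf q$ varies. Each tuple accounts for at most $(\tau+1)^k$ hit sets.

Taking expectations, the number of covered sets is at most $(3kN\tau)^D\big(eM^4(\tau+1)\big)^k$. Since $e(\tau+1)\le6\tau$, part (i) follows.

**Part (ii).** Fix a run, and let $S=\operatorname{supp}(\mathbf x^*)$. Call a step $u\to v$ *heavy* if at most $M^2$ edges at $u$ have weight at least $w_{uv}$. We claim that every node of $S$ is reachable from a seed by heavy steps inside $S$.

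Let $A\subseteq S$ be the set of nodes so reachable, and suppose that $U=S\setminus A$ is nonempty. It contains no seed, so

$$
|U|\le\sum_{v\in U}m_v=\sum_{v\in U,\,u\notin U}w_{uv}(x_u^*-x_v^*)\le\sum_{v\in U,\,u\in A}w_{uv}x_u^* .
$$

The last sum has at most $M|U|$ terms. Hence $w_{uv}x_u^*\ge1/M$ for some $u\in A$ and $v\in U$.

Every neighbor $z\notin S$ of $u$ with $w_{uz}\ge w_{uv}$ then has $m_z\ge1/M$. The mass outside $S$ is at most $M-|S|$. So at most $M(M-|S|)+|S|\le M^2$ edges at $u$ have weight at least $w_{uv}$. The step $u\to v$ is heavy, which contradicts $v\notin A$ and proves the claim.

Now let the walkers start as before and take $M-1$ steps of a different kind. For every time and node, retain each incident edge independently with probability $M^{-2}$. A walker follows the heaviest retained edge, with fixed tie-breaking, and stays put if there is none.

A given heavy step is taken with probability at least $1/(eM^2)$. By the claim and (3), a walker visits a given node of $S(\mathbf q)$ with probability at least $(eM^3)^{-1}(eM^2)^{-(M-1)}$. The moves are again selections among affine functions, and each trajectory has at most $M$ nodes. The same double counting gives the bound

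$$
(3kNM)^D\big(M\cdot eM^3\cdot(eM^2)^{M-1}\big)^k\le(3kNM)^D(eM^2)^{k(M+1)}.\qquad\square
$$

### A2.4 Proof of Lemma 9

*Embeddings.* Let $\mathbf b_1,\dots,\mathbf b_d$ be the coordinate vectors. We first fix a small $\eta>0$ and then let $\gamma\to\infty$.

Place the seed at $\mathbf 0$. Place a node of layer $\ell\ge1$ with no special parent at $2^{1-\ell}\mathbf b_1$. Place a node $v$ with special parent $u$ at $\mathbf e_v=(\mathbf e_u+\boldsymbol\zeta_v)/2$, where

- $\boldsymbol\zeta_v=\eta\lambda_v\mathbf b_i$ if $u$ is a selector on coordinate $i$ and $v$ has label $\lambda_v$;
- $\boldsymbol\zeta_v=\pm\eta\mathbf b_d$ if $u$ is a valve, with the plus sign for the child with share $t$;
- $\boldsymbol\zeta_v=\sqrt{2\gamma^{-1}\log(1/\rho_v)}\,\mathbf b_d$ if $u$ is a divider and $v$ has share $\rho_v$.

For the control $(\boldsymbol\theta,t)$, use the query

$$
\mathbf q=\Big(\eta\boldsymbol\theta,\ \frac1{2\gamma\eta}\log\frac t{1-t}\Big),
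$$

omitting the last coordinate when $d=d_0$. For large $\gamma$ we have $\|\mathbf q\|\le\eta\sqrt d$. By induction, every node of layer $\ell\ge1$ lies within $\eta$ of $2^{1-\ell}\mathbf b_1$. Property (i) follows for small $\eta$.

*Transitions.* For an edge between layers $\ell$ and $\ell+1$,

$$
-\gamma^{-1}\log w_{uv}=\|\mathbf e_u-\mathbf e_v\|^2+\|\mathbf e_u-\mathbf q\|^2+\|\mathbf e_v-\mathbf q\|^2=\kappa_\ell+O(\eta\sqrt d),
$$

where $\kappa_0=2$ and $\kappa_\ell=6\cdot4^{-\ell}$ for $\ell\ge1$. This sequence is strictly decreasing, and there are finitely many layers. So for small $\eta$, every edge from a node to a child is heavier than every edge to a parent by a factor $e^{\Omega(\gamma)}$. At every non-sink node, the probability of moving to a parent tends to $0$.

The children of a splitter have no special parent. They therefore have the same embedding and get equal shares. For a child $v$ of a special node $u$, the parallelogram identity gives

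$$
w_{uv}=\exp\big(-\tfrac{3\gamma}2\|\mathbf e_u-\mathbf q\|^2\big)\exp\big(-\tfrac\gamma2\|\boldsymbol\zeta_v-\mathbf q\|^2\big).
$$

The first factor is common to all children of $u$. The second gives the required shares:

- At a selector, it is proportional to $\exp(-\gamma\eta^2(\lambda_v-\theta_i)^2/2)$, so the nearest label dominates.
- At a valve, the ratio between the two children is $\exp(2\gamma\eta q_d)=t/(1-t)$.
- At a divider, it is proportional to $\rho_v\exp(\gamma\langle\boldsymbol\zeta_v,\mathbf q\rangle)=\rho_v\exp(O(\gamma^{-1/2}))$.

Thus, at every non-sink node, the row of $\mathbf P$ converges to the shares of the cascade.

*Nodes with $r_v>1$.* Write $y_v=w_vx_v$, so that $m_v=\Delta_v+\sum_uP_{uv}y_u-y_v$. Visit the nodes in layer order and push each one that has excess. This gives

$$
y_v=\Big(\Delta_v+\sum_{u\text{ a parent of }v}P_{uv}y_u-1\Big)_+,
$$

which converges to $o_v$ by induction on the layer. This proves (iii). With (F1), it also proves the first half of (ii).

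*Nodes with $r_v<1$.* Set $\bar y_v=o_v+\delta(2N)^\ell$ at a non-sink node of layer $\ell$, and $\bar y_v=0$ at a sink. The inflow $I_v=\Delta_v+\sum_uP_{uv}\bar y_u$ at a node of layer $\ell$ satisfies

$$
\lim_{\gamma\to\infty}I_v\le r_v+\tfrac12\delta(2N)^\ell .
$$

Choose $\delta>0$ so small that the right side is below $1$ whenever $r_v<1$. This includes every sink. At a non-sink node, $\lim(I_v-\bar y_v)\le1-\frac12\delta(2N)^\ell$.

For large $\gamma$, the vector $\bar x_v=\bar y_v/w_v$ thus meets the hypothesis of (F2), so $\mathbf x^*\le\bar{\mathbf x}$. Here the source mass is below $|\mathcal V|$, because in the cascade every node keeps at most $1$ and every sink keeps less. If $r_v<1$, the optimal mass satisfies $m_v\le I_v<1$, and (1) gives $x_v^*=0$.

There are finitely many controls, so one choice of $\eta$, $\delta$ and $\gamma$ serves them all. $\square$

### A2.5 Proof of Theorem 6

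**Part (i).** The seed is a relay to a splitter whose children are $k$ selectors. Selector $i$ reads coordinate $\lceil i/a\rceil$. It has one child for each $a$-tuple of documents. Distinct tuples have distinct labels, and all selectors use the same labeling.

The child of selector $i$ for a given tuple is a relay to entry $i-a(\lceil i/a\rceil-1)$ of that tuple. Each document is a relay to its own sink. The size is $O(kn^a)$.

Given $k$ distinct documents, list them in consecutive groups of $a$, padding the last group arbitrarily. Let $\theta_j$ be the label of group $j$. With source mass $2+7k/2$, each selector receives $7/2$ and its chosen child receives $5/2$. The chosen document receives $3/2$ and its sink receives $1/2$. All other nodes after the selectors receive nothing.

The control is valid, and exactly $3k+2$ nodes receive more than $1$. They form a tree, and all other nodes receive less than $1$. There are no dividers or valves, so Lemma 9 applies with $d=\lceil k/a\rceil$.

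**Part (ii).** Define

$$
t_1=t,\qquad t_{j+1}=2\min(t_j,1-t_j),\qquad s_j=8^{-j}.
$$

We build a *tower* with $K$ stages in which output node $j$ receives

$$
1+\tfrac14s_j\big(\tfrac14-t_j^2\big). \tag{4}
$$

This amount exceeds $1$ if $t_j<\frac12$ and is below $1$ if $t_j>\frac12$.

Every pattern of these $K$ inequalities occurs. To obtain a given pattern, set $t_{K+1}=\frac12$ and work backward, choosing $t_j=t_{j+1}/2$ or $t_j=1-t_{j+1}/2$. All the resulting values lie in $(0,1)$, and we use only controls obtained in this way.

For now, we allow a node to have a fixed *supply* in addition to what its parents send. We implement the supplies afterward.

*Invariant.* Stage $j$ has two splitters $A_j$ and $B_j$ with overflows

$$
o_{A_j}=4+s_j\big(\tfrac14-t_j^2\big),\qquad o_{B_j}=4+s_j\big(\tfrac14-(1-t_j)^2\big). \tag{5}
$$

*First stage.* A valve with supply $1+s_1$ sends share $t$ to a valve $X$ and share $1-t$ to a relay $Y$. The valve $X$ sends share $t$ to a sink and share $1-t$ to a relay $Z$. The child of $Y$ is $Z$, and the child of $Z$ is $A_1$. Each of $X,Y,Z$ has supply $1$.

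The sink receives $s_1t^2<1$, and $Z$ passes on

$$
s_1t(1-t)+s_1(1-t)=s_1(1-t^2).
$$

Giving $A_1$ the supply $5-\frac34s_1$ establishes the first half of (5). A second copy of this gadget, with $t$ and $1-t$ exchanged, gives $B_1$.

*Next stage.* Each of $A_j$ and $B_j$ has four children:

- two private relays to $A_{j+1}$;
- one relay $C_j$ to $B_{j+1}$, which $A_j$ and $B_j$ share;
- one private relay to its own sink.

The last of these children of $A_j$ is output node $j$. By (5), it receives the amount (4).

Together, the four relays to $A_{j+1}$ pass on

$$
\frac{s_j}2\Big[\big(\tfrac14-t_j^2\big)_++\big(\tfrac14-(1-t_j)^2\big)_+\Big]
=\frac{s_j}2\Big(\tfrac14-\min(t_j,1-t_j)^2\Big)=s_{j+1}(1-t_{j+1}^2).
$$

The relay $C_j$ receives

$$
2+\frac{s_j}4\Big(\tfrac12-t_j^2-(1-t_j)^2\Big)=2-\frac{s_j}8(1-2t_j)^2=2-s_{j+1}(1-t_{j+1})^2,
$$

and passes on one unit less. For $j<K$, give $A_{j+1}$ the supply $5-\frac34s_{j+1}$ and give $B_{j+1}$ the supply $4+\frac14s_{j+1}$. Then (5) holds at stage $j+1$.

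The nodes $A_{K+1}$ and $B_{K+1}$ are sinks without supply. Each receives less than $1$, because $t_{K+1}\in(0,1)$. The other two sinks of stage $j$ receive at most $s_j/16$.

*Supplies.* Add a directed path, the *spine*, with one node per layer. It starts two layers before the first valves and ends two layers before $A_K$. If a node of layer $\ell$ needs supply $g$, give it a new relay parent whose own parent is the spine node of layer $\ell-2$.

That spine node sends $1+g$ to each such relay. It also sends the next spine node exactly what the rest of the spine needs. These amounts do not depend on $t$, so every spine node is a divider or a relay. The head of the spine needs a fixed input $\mu_K=O(K)$.

Every child of a spine node has only one parent. The other parents of a child of a valve are supply relays or copies of $Y$. Thus the tower meets the parent condition of Definition 8. It has size $O(K)$ and maximum degree at most $9$.

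Take $K=n$ and let the output nodes be the documents. Let the seed be a relay to the head of the spine, with mass $1+\mu_n$. Lemma 9 with $d_0=0$ completes the proof.

**Part (iii).** Put $a=\lfloor1/\epsilon\rfloor$, $p=\lceil n^\epsilon\rceil$ and $b=\lceil n^{1-\epsilon}\rceil$, and take $n$ large enough that $p\ge k$. Divide the documents into $p$ blocks of size $b$, padding with auxiliary nodes.

Use the seed, the $k$ selectors and their relay children from part (i), with blocks in place of documents. For each $i\in[k]$ and each block, create a path of $2(k-i)b+1$ relays followed by a tower with $ib$ stages. Every child of selector $i$ that designates this block leads to the start of this path. Replace the initial splitter by a divider, and choose its shares and the source mass so that the tower chosen by selector $i$ receives exactly $\mu_{ib}$.

For $j\in[b]$, identify output node $(i-1)b+j$ of this tower with document $j$ of the block, and identify the corresponding sinks. Each stage occupies two layers, so the layer of this output node is a constant plus

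$$
2(k-i)b+2\big((i-1)b+j\big)=2(k-1)b+2j .
$$

This does not depend on $i$, so the graph remains layered. The parents of a document are all splitters, so the parent condition still holds.

Given a $k$-set $R$, choose $k$ distinct blocks whose union contains it, and choose $\boldsymbol\theta$ so that selector $i$ picks the $i$th block. Choose $t$ as in part (ii), with $K=kb$, so that $t_{(i-1)b+j}<\frac12$ exactly when document $j$ of the $i$th block belongs to $R$.

Towers that are not selected receive nothing. Each document is therefore fed by at most one tower. By (4), the documents of $R$ receive more than $1$ and all other documents receive less than $1$. Every sink receives less than $1$, as in part (ii).

Lemma 9 applies in dimension $\lceil k/a\rceil+1$. The size is $O(kp^a+k^2pb)=O(n)$, and the mass is $O(k^2b)=O(n^{1-\epsilon})$. $\square$

### A2.6 Proof of Corollary 7

For (i), the condition $D<\lceil k/a\rceil$ implies $aD\le k-1$. Under the respective hypotheses, both bounds of Theorem 5 are at most $n^{aD+o(1)}\le n^{k-1+o(1)}$. There are $\Theta(n^k)$ sets of $k$ documents, which gives the stated fraction. Theorem 6(i) gives sufficiency.

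For (ii), Corollary 4 gives $D\ge\epsilon k/(4-2\epsilon)-o(1)$, which is at least $\epsilon k/4$ for large $n$. Since $\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, the index of Theorem 6(iii) has dimension at most $2\epsilon k+2$. $\square$
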